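# GaussStop: exact directional error control with Gaussian efficiency for sequential comparisons of agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing randomized algorithms calls for a test that stops early, handles several agents, and does not assume Gaussian scores. AdaStop (Mathieu et al., 2024) was designed for this purpose, and its main theorem asserts finite-sample control of the family-wise error for equality of score distributions. We show that this theorem fails when comparisons share an agent: the error can be arbitrarily close to one. We then prove a stronger guarantee for a new group sequential test, GaussStop. At every sample size, it controls the probability of any false claim that one agent is better than another. The guarantee covers equal distributions, stochastically ordered distributions, and ordered means of symmetric or bounded scores, with arbitrary early abandonment of comparisons. It requires no Bonferroni correction. For light-tailed scores, batches of size $N$ and gaps of order $N^{-1/2}$, the joint law of all decisions and stopping times is within $N^{-1/2}$, up to logarithms, of that of the Gaussian step-down test with known covariance. No test with the same guarantee can improve the exponent $1/2$.

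## 1 Introduction

The score of a reinforcement learning agent varies from one training run to the next, and runs are expensive. It is therefore natural to collect scores in batches and to stop running an agent once its comparisons are settled. Repeated looks and multiple comparisons both create opportunities for error. Gaussian group sequential theory accounts for both efficiently, but real scores are often skewed or multimodal.

Mathieu et al. (2024) address this problem with AdaStop, a group sequential permutation test. Their Theorem 1 states that, with probability at least $1-\alpha$, no two agents with the same score distribution are declared different. They leave three matters open: errors of direction, finite-sample guarantees for means, and non-asymptotic control of power.

We first show that their theorem is false as stated (Proposition 1). We then construct a test that satisfies its conclusion and also controls directional errors and errors about means (Theorem 1). Validity alone could be obtained by splitting $\alpha$ among the comparisons, but this wastes their correlation. Our test learns the correlation as it runs and reproduces the behavior of a Gaussian test that knows it in advance (Theorem 2). The rate at which it does so is optimal up to logarithms (Theorem 3). To our knowledge, no earlier sequential test for several agents has both this validity and this efficiency.

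Section 2 sets out the problem, the failure of AdaStop, and the limitations of our results. Section 3 reviews earlier work and presents the components of the test. Section 4 assembles them and states the guarantees, and Section 5 gives examples. Appendix A lists the notation, and Appendices B to E contain the proofs.

## 2 Sound comparisons of agents as a testing problem

### 2.1 Definitions

There are $L$ **agents** and at most $n=NK$ **rounds**, grouped into $K$ batches of size $N$. Decisions are taken at an **interim** after each batch. In round $i$, agent $l$ has a **score** $X_{l,i}$, which is observed if the agent is run. Scores in the same round may be dependent. The $\sigma$-field $\mathcal F_i$ contains all scores and auxiliary random draws up to the end of round $i$.

Let $\mathbf C_0$ be a set of $J$ ordered pairs of distinct agents. **Rejecting** the pair $j=(l,l')$ means declaring $l$ better than $l'$. To compare two agents in both directions, we include the pair and its reversal.

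Fix $R>0$, let $\psi(d)=\max(-R,\min(d,R))$, and put
$$D_{j,i}=X_{l,i}-X_{l',i},\qquad x_{j,i}=\psi(D_{j,i}).$$
We write $D_i$ and $x_i$ for the corresponding vectors in $\mathbb R^J$. The null hypothesis of pair $j$ is
$$H_j:\qquad \mathbb E[x_{j,i}\mid\mathcal F_{i-1}]\le 0\quad\text{a.s. for all } i\le n .$$
The **family-wise error** (FWE) is the probability of rejecting at least one pair whose null hypothesis is true. Since the hypotheses are one-sided, it includes errors of direction.

### 2.2 What the hypotheses cover

Suppose that each round is independent of the past, and that agent $l$ has score distribution $P_l$, with mean $\mu_l$ when it exists. Then $H_{(l,l')}$ holds in each of the following cases.

- **(a) Stochastic order.** The two scores are independent and $P_l$ is stochastically smaller than or equal to $P_{l'}$. This includes $P_l=P_{l'}$.
- **(b) Symmetry.** The difference $D_{j,i}$ is symmetric about a nonpositive number. This includes independent symmetric scores with $\mu_l\le\mu_{l'}$ and different shapes or variances.
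- **(c) Bounded scores.** We have $|D_{j,i}|\le R$ and $\mu_l\le\mu_{l'}$.

Indeed, $\psi$ is odd and nondecreasing. In case (a), replacing $X_{l,i}$ by an independent copy of $X_{l',i}$ can only increase $\mathbb E x_{j,i}$, and makes it zero. In case (b), recentering the difference has the same effect. In case (c), $x_{j,i}=D_{j,i}$. Cases (a) and (b) hold for every $R$ and require no moments.

For arbitrary integrable scores,
$$\mu_l\le\mu_{l'}\quad\Longrightarrow\quad \mathbb E x_{j,i}\le \mathbb E(|D_{j,i}|-R)_+ . \tag{1}$$

### 2.3 The current approach

At its first interim, AdaStop concatenates the $2N$ scores of comparison $j$ into $e_1(j),\dots,e_{2N}(j)$. For each permutation $\sigma$ of $\{1,\dots,2N\}$, it computes
$$\overline T(\sigma)=\max_j\Big|\sum_{i\le N}e_{\sigma(i)}(j)-\sum_{i>N}e_{\sigma(i)}(j)\Big| .$$
It makes a rejection if $\overline T(\mathrm{id})>0$ and the proportion of permutations with $\overline T(\sigma)\ge\overline T(\mathrm{id})$ is at most
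$$q_1=\Big\lfloor \frac{\alpha}{2K}\binom{2N}{N}\Big\rfloor\Big/\Big(\frac12\binom{2N}{N}\Big).$$

**Proposition 1 (AdaStop does not control the FWE).** *Run AdaStop with all permutations enumerated.*

1. *Suppose $q_1>0$, all scores are i.i.d. Bernoulli$(p)$, and the comparisons are $(1,l)$ for $2\le l\le L$. Then*
$$\mathrm{FWE}\ge (1-p)^N\big[1-(1-p^N)^{L-1}\big]+p^N\big[1-(1-(1-p)^N)^{L-1}\big].$$
*In particular, the supremum of the FWE over $p$ and $L$ is $1$.*
2. *Suppose $L=3$, $N=2$, $K=1$, $\alpha=1/3$, all scores are i.i.d. uniform, and all three pairs are compared. Then $\mathrm{FWE}\ge 61/180>\alpha$.*

The proof is in Appendix E. The gap in Mathieu et al. (2024) is their Lemma 2, which treats one permutation, applied to every comparison, as a symmetry of the joint law. When comparisons share an agent, this operation exchanges one of its scores with several different scores at once. The objection does not affect the two-agent case.

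### 2.4 Limitations and comparison with other tests

| Test for several agents | Finite-sample FWE for non-Gaussian scores | Directional guarantee | Calibrated to the correlation |
|---|---|---|---|
| AdaStop | no (Proposition 1) | no | only through shared permutations |
| Gaussian multi-arm designs | no | for Gaussian scores | yes |
| Exact one-sided tests with Bonferroni-type corrections | yes | yes | no |
| GaussStop | yes | yes | yes |

Our contribution is theoretical, and we report no experiments. GaussStop is randomized, and we assume that the Gaussian probabilities it uses are computed exactly. It is valid for every $N$, but its constants are conservative and we do not expect useful power from a few dozen runs. The efficiency theorem concerns a fixed number of agents, exponential tails, and gaps of order $N^{-1/2}$, which is the scale at which the Gaussian test has nontrivial power.

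## 3 Hypothesis testing for several agents

### 3.1 Literature overview

**Permutation tests.** Exact step-down permutation tests (Romano and Wolf, 2005) require joint invariance of the data under the true hypotheses. For pairwise comparisons, one can permute within groups of identical agents and use closed testing; see Petrondas and Gabriel (1983). This addresses equality of distributions. Chung and Romano (2013) give asymptotic guarantees for means, and Xu et al. (2024) do so in group sequential designs.

**Gaussian multi-arm designs.** Magirr et al. (2012) treat comparisons with a control, and Burnett and Jaki (2024) treat all pairs. Their boundaries exploit the correlation between comparisons, and their guarantees are exact for Gaussian scores with known variances. Our benchmark is a test of this kind.

**Exact sequential comparisons.** Snyder et al. (2026) give finite-sample tests for comparing policies. Badithela et al. (2026) control the FWE for policy rankings through a graphical procedure, which divides and recycles $\alpha$ among the pairs.

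**Exact and efficient inference for a mean.** The aim of combining finite-sample validity with Gaussian efficiency goes back to Romano and Wolf (2000). Recent results include Austern and Mackey (2022), Martinez-Taboada and Ramdas (2026), and Ramdas and Martinez-Taboada (2026). These works are the closest to ours in purpose. With several comparisons there is a further difficulty: the critical values depend on an unknown, usually singular, covariance matrix, and rescaling does not remove this dependence.

**Techniques that we borrow.** Stopping a martingale when a covariance budget runs out, and completing it with Gaussian noise, is standard (Belloni and Oliveira, 2018; Cattaneo et al., 2022). Combining Lindeberg's method with transport appears in Zhai (2018) and Fang et al. (2026). Spending a budget by realized variation is familiar from hedging (Bick, 1995). Our Lemma 1 combines these ideas into a one-sided inequality with explicit constants that involves only observed quantities. Our recalibration applies the conditional error principle of Müller and Schäfer (2001).

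### 3.2 Building blocks of GaussStop

#### 3.2.1 The Gaussian step-down test

Fix weights $w_{j,k}>0$. For example, $w_{j,k}=1$ gives O'Brien–Fleming boundaries and $w_{j,k}=\sqrt k$ gives Pocock boundaries. Let $\mathbf O_k$ be the set of pairs observed in batch $k$, with $\mathbf C_0=\mathbf O_1\supseteq\mathbf O_2\supseteq\cdots$.

Given statistics $Z_{j,k}$ and constants $c_{\mathbf C}$, start from $\mathbf C=\mathbf C_0$ and apply the following **step-down rule** at each interim $k$:

> While some $j\in\mathbf C\cap\mathbf O_k$ satisfies $Z_{j,k}>c_{\mathbf C}w_{j,k}$, reject the first such $j$ in a fixed order and delete it from $\mathbf C$.

This is the *directional mode*. In the *two-sided mode*, intended for hypotheses of equality, the reversal of $j$ is deleted as well.

The **oracle** observes a random walk $Z_k^*$ with $\mathcal N(\Delta,\Sigma)$ steps and knows $\Sigma$. It applies the step-down rule with the constants defined by
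$$\mathbb P_{\Delta=0}\big(\exists j\in\mathbf C,\ k\le K:\ Z^*_{j,k}>c^*_{\mathbf C}w_{j,k}\big)=\alpha .$$

#### 3.2.2 A block statistic dominated by a Gaussian vector

Set
$$\delta=\frac{\alpha}{2n},\qquad \lambda=\max\big\{3,\sqrt{2\log(n/\delta)}\big\},\qquad \tau=4\lambda R\sqrt J .$$
For a vector $x$, let $|x|$ be its coordinatewise absolute value. The order $\succeq$ is the positive semidefinite order.

> **Algorithm 1 (block statistic).**
> *Input:* a set $\mathbf O\subseteq\mathbf C_0$, vectors $x_1,\dots,x_m\in[-R,R]^{\mathbf O}$, and a matrix $\Omega\succeq\tau^2\mathrm{Id}$ indexed by $\mathbf O$.
> 1. Set $y=0$ and $Q=\Omega$.
> 2. For $i=1,\dots,m$, skip round $i$ unless $Q\succeq\tau^2\mathrm{Id}$. If it is not skipped, put $a_i^2=x_i^\top Q^{-1}x_i$ and update
> $$y\leftarrow y+x_i-2\lambda^2a_i^2|x_i|,\qquad Q\leftarrow Q-x_ix_i^\top .$$
> 3. Draw an independent standard Gaussian vector $g$ and return $\zeta=y+Q^{1/2}g$.

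Every update has $a_i\le R\sqrt J/\tau=1/(4\lambda)<1$, so $Q$ remains positive definite. We call a Borel function *increasing* if it is nondecreasing in each coordinate.

**Lemma 1 (Gaussian domination).** *Let $(x_i)$ be adapted to a filtration $(\mathcal G_i)$, let $\mathbf I\subseteq\mathbf O$, and let $\eta\ge0$. Suppose that $\mathbb E[x_{j,i}\mid\mathcal G_{i-1}]\le\eta$ for all $j\in\mathbf I$ and $i\le m$. If $f:\mathbb R^{\mathbf O}\to[0,1]$ is increasing and depends only on the coordinates in $\mathbf I$, then*
$$\mathbb E[f(\zeta)\mid\mathcal G_0]\le \int f\,d\mathcal N(0,\Omega)+m\big(e^{-\lambda^2/2}+\eta/R\big).$$
*The objects $\mathbf O,\mathbf I,\Omega,f$ may depend on $\mathcal G_0$.*

The proof is in Appendix C. The algorithm does not need to know $\mathbf I$, and $\Omega$ need not be related to the true covariance.

#### 3.2.3 Learning the covariance

Choose integers $0\le t_0<t_1<\dots<t_b=N$, and put $t_{b+k-1}=kN$ for $k\le K$. The first $t_0$ rounds form a pilot sample. **Block** $e$ consists of the $m_e=t_e-t_{e-1}$ rounds in $(t_{e-1},t_e]$. Thus the first batch contains $b$ blocks, and each later batch is a single block.

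Before block $e\le b$, choose any $\mathcal F_{t_{e-1}}$-measurable positive semidefinite $J\times J$ matrix $V_e$. For $e>b$, put $V_e=V_b$. Let $\zeta_e$ be the output of Algorithm 1 on block $e$ with
$$\Omega_e=m_eV_e+\tau^2\mathrm{Id},$$
restricted to the observed pairs. Unobserved coordinates of $\zeta_e$ are set to $-\infty$. Put $Y_0=0$ and $Y_e=\zeta_1+\dots+\zeta_e$.

For nonempty $\mathbf I\subseteq\mathbf C_0$ and $e\le b$, define
$$p_{\mathbf I,e}(c,y,V)=\mathbb P\Big(\exists j\in\mathbf I,\ k\le K:\ y_j+\sum_{r=e}^{b+k-1}G_{j,r}>c\,w_{j,k}\Big),$$
where the vectors $G_r\sim\mathcal N(0,m_rV+\tau^2\mathrm{Id})$ are independent. As a function of $c$, this probability decreases continuously and strictly from $1$ to $0$. The following equations therefore have unique solutions $c_{\mathbf I,e}$:
$$p_{\mathbf I,1}(c_{\mathbf I,1},0,V_1)=\alpha-\delta, \tag{2}$$
$$p_{\mathbf I,e}(c_{\mathbf I,e},Y_{e-1},V_e)=p_{\mathbf I,e}(c_{\mathbf I,e-1},Y_{e-1},V_{e-1}),\qquad 2\le e\le b. \tag{3}$$
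Equation (3) moves the boundary so that a new covariance estimate leaves the conditional crossing probability unchanged.

## 4 GaussStop: an exact group sequential multiple test

> **Algorithm 2 (GaussStop).**
> 1. Run all agents on the pilot rounds.
> 2. For $e=1,\dots,b$, choose $V_e$, solve (2) or (3), run block $e$, and compute $\zeta_e$.
> 3. Define $c_{\mathbf C}=\max\{c_{\mathbf I,b}:\emptyset\ne\mathbf I\subseteq\mathbf C\}$ for nonempty $\mathbf C\subseteq\mathbf C_0$.
> 4. For $k=1,\dots,K$, apply the step-down rule to $Z_k=Y_{b+k-1}$. If $k<K$, choose any $\mathbf O_{k+1}\subseteq\mathbf O_k$ using the information collected so far. Run the agents appearing in $\mathbf O_{k+1}$ for one batch and compute $\zeta_{b+k}$.

A natural choice of $\mathbf O_{k+1}$ removes the rejected pairs and their reversals. Removing further pairs amounts to early acceptance. Ceasing to observe a pair does not delete it from $\mathbf C$.

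*Choice of the design.* For the efficiency theorem we take $R=\log^2N$ and
$$V_e=\Big(1+\frac{\log N}{\sqrt{t_{e-1}}}\Big)\frac1{t_{e-1}}\sum_{i\le t_{e-1}}x_ix_i^\top,\qquad e\le b,$$
with one of two grids, both defined for large $N$.

- **Doubling design.** Take $t_0=\lceil\sqrt N\rceil$ and $t_e=2^et_0$ for $e<b$, where $b-1$ is the largest $e$ with $2^et_0\le N/\log^2N$. This design maintains a constant for every nonempty subset of $\mathbf C_0$.
- **Single-pilot design.** Take $t_0=\lceil N^{2/3}\rceil$ and $b=1$. Then $c_{\mathbf C}=c_{\mathbf C,1}$, so the test computes at most $J$ Gaussian quantiles.

### 4.1 Theoretical guarantees

**Theorem 1 (Exact directional family-wise error).** *Let $\alpha\in(0,1)$, and run Algorithm 2 with any $N,K,R$, weights, grid, matrices $V_e$, and rule for the sets $\mathbf O_k$. Let $\mathbf I\subseteq\mathbf C_0$ be a fixed set, assumed closed under reversal if the two-sided mode is used. If $H_j$ holds for every $j\in\mathbf I$, then*
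$$\mathbb P(\text{some } j\in\mathbf I\text{ is rejected})\le\alpha .$$
*More generally, if $\eta\ge 0$ and $\mathbb E[x_{j,i}\mid\mathcal F_{i-1}]\le\eta$ for all $j\in\mathbf I$ and $i\le n$, this probability is at most $\alpha+n\eta/R$.*

The proof is in Appendix B.

*Hypotheses of the test.* For independent agents, taking $\mathbf I$ to be the pairs with $P_l=P_{l'}$ gives the conclusion asserted for AdaStop, in either mode. In the directional mode, cases (a), (b) and (c) of Section 2.2 are covered simultaneously.

For i.i.d. integrable rounds in the directional mode, (1) also gives a finite-sample guarantee for means:
$$\mathbb P\big(\text{some }(l,l')\text{ with }\mu_l\le\mu_{l'}\text{ is rejected}\big)\le\alpha+\frac nR\max_j\mathbb E(|D_{j,1}|-R)_+ .$$
For fixed $K$, exponential tails and $R=\log^2N$, the excess over $\alpha$ decays faster than every power of $N$. Some dependence on the tails is unavoidable for a test with nontrivial power (Bahadur and Savage, 1956).

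*Power of the test.* The **outcome** of a test records which pairs are rejected and at which interims.

**Theorem 2 (Gaussian efficiency).** *Fix $L,K,\mathbf C_0$, $\alpha<1/2$, the weights, the mode, and a rule giving $\mathbf O_{k+1}$ as a function of the decisions up to interim $k$. Suppose that*
$$X_{l,i}=\xi_{l,i}+\theta_l/\sqrt N,$$
*where $\theta\in\mathbb R^L$ is fixed and the vectors $\xi_i$ are i.i.d. from a fixed centered law with $\mathbb E e^{c_0\|\xi_1\|}<\infty$ for some $c_0>0$. Put $\Delta=\sqrt N\,\mathbb E D_1$ and $\Sigma=\operatorname{Cov}(D_1)$. Assume that $\Sigma$ is positive definite on the space of differences*
$$\mathcal S=\{(v_l-v_{l'})_{(l,l')\in\mathbf C_0}:v\in\mathbb R^L\}.$$
*Then there is a constant $M$ such that, for all large $N$, the doubling design satisfies*
$$d_{\mathrm{TV}}\big(\text{outcome of GaussStop},\ \text{outcome of the oracle}\big)\le \frac{(\log N)^M}{\sqrt N}.$$
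*For the single-pilot design, the same holds with $N^{1/3}$ in place of $\sqrt N$.*

The assumption on $\Sigma$ holds, for example, if the agents are independent and their scores are not constant. The outcome determines how many batches each agent is run. Theorem 2 therefore covers individual and joint power as well as the distribution of the computational cost.

The exponent $1/2$ cannot be improved, even for a single comparison. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 3 (The price of exactness).** *Let $L=2$, $K=1$, $\mathbf C_0=\{(1,2)\}$, $\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. Let $\xi$ be bounded, with a density, mean $0$, variance $1$ and third moment $\kappa<0$. Suppose that agent 1 has i.i.d. scores distributed as $\xi+z/\sqrt N$ and agent 2 always scores $0$, so that the oracle has power $1/2$. Let $R\ge\|\xi\|_\infty+1$. Every sequence of possibly randomized tests of level $\alpha$ for $H_{(1,2)}$ has power at most*
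$$\frac12-\frac{|\kappa|z^2}{3\sqrt{2\pi N}}+o(N^{-1/2}).$$

Theorems 2 and 3 are proved in Appendix D.

## 5 Toy examples

*Fair coins.* Take $\alpha=0.05$ and $p=1/2$ in Proposition 1. With $N=4$, $K=1$ and nine agents, the FWE of AdaStop is at least $\frac18(1-(15/16)^8)>0.05$.

Now take $N=5$ and $K=6$, the values used in the MuJoCo study of Mathieu et al. (2024), and 52 agents. The first interim alone makes an error with probability at least $\frac1{16}(1-(31/32)^{51})>0.05$, although its allotted error is $q_1=1/126$. By Theorem 1, the FWE of GaussStop is at most $0.05$ in both examples.

*Many challengers and one baseline.* Compare $J$ challengers with a baseline, using independent scores of variance one, $K=1$ and unit weights. The oracle threshold is a quantile of $\max_{j\le J}g_j-g_0$ for independent standard Gaussians $g_j$, so it is asymptotic to $\sqrt{2\log J}$. The Bonferroni threshold $\sqrt2\,\Phi^{-1}(1-\alpha/J)$ is asymptotic to $2\sqrt{\log J}$.

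For large $J$, the Gaussian Bonferroni test therefore needs about twice as many runs to detect an isolated better challenger. For each fixed $J$, Theorem 2 shows that GaussStop attains the power of the smaller threshold.

## 6 Conclusion and future works

A sequential comparison of several agents can control false directional claims exactly and still match the Gaussian test with known covariance, at a rate that is optimal up to logarithms. Two questions remain. The first is whether the constants can be reduced enough for the budgets common in deep reinforcement learning. The second is whether the rate of the doubling design can be reached with only polynomially many Gaussian quantiles.

## References

- Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
- Badithela, A., Snyder, D., Yin, T., et al. (2026). AnyRank: Reliable anytime policy ranking via sequential testing. arXiv:2610.14603.
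- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Bick, A. (1995). Quadratic-variation-based dynamic strategies. *Management Science* 41.
- Burnett, T. and Jaki, T. (2024). Making all pairwise comparisons in multi-arm clinical trials without control treatment. arXiv:2410.20908.
- Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.
- Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.
- Fang, X., Koike, Y. and Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
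- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Magirr, D., Jaki, T. and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- Mathieu, T., Della Vecchia, R., Shilova, A., Medeiros Centa, M., Kohler, H., Maillard, O.-A. and Preux, P. (2024). AdaStop: adaptive statistical testing for sound comparisons of Deep RL agents. *TMLR*; arXiv:2306.10882.
- Müller, H.-H. and Schäfer, H. (2001). Adaptive group sequential designs for clinical trials: combining the advantages of adaptive and of classical group sequential approaches. *Biometrics* 57.
- Petrondas, D. A. and Gabriel, K. R. (1983). Multiple comparisons by rerandomization tests. *JASA* 78.
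- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.
- Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *JASA* 100.
- Snyder, D., Badithela, A., Matni, N., et al. (2026). Beyond binary success: Sample-efficient and statistically rigorous robot policy comparison. arXiv:2603.13616.
- Xu, L.-H., Mütze, T., Konietschke, F. and Friede, T. (2024). A studentized permutation test in group sequential designs. arXiv:2404.12483.
- Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

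## A Index of notations

- $L,J,N,K$: numbers of agents, ordered pairs, rounds per batch, and batches; $n=NK$.
- $D_i,x_i$: score differences in round $i$, before and after clipping at $R$.
- $\mathbf C,\mathbf O_k$: pairs retained by the step-down rule, and pairs observed in batch $k$.
- $t_e,m_e,V_e,\zeta_e$: end, length, working covariance and statistic of block $e$.
- $b$: number of blocks in the first batch.
- $Y_e,Z_k$: cumulative statistics after block $e$ and at interim $k$.
- $\|\cdot\|$: Euclidean norm for vectors and operator norm for matrices.
- $\mathbf 1$: the vector of ones.

## B Proof of Theorem 1

We may assume $\mathbf I\neq\emptyset$. We reduce the error to one crossing event and then bound its probability one block at a time.

**Reduction to one event.** Just before the first rejection of a pair in $\mathbf I$, we have $\mathbf I\subseteq\mathbf C$. In the two-sided mode, this uses the closure of $\mathbf I$ under reversal. At that moment $c_{\mathbf C}\ge c_{\mathbf I,b}$. An error therefore implies
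$$\mathcal E=\{\exists j\in\mathbf I,\ k\le K:\ Z_{j,k}>c_{\mathbf I,b}\,w_{j,k}\}.$$

**Conditional crossing probabilities.** For $1\le e\le b+K-1$ and $z\in[-\infty,\infty)^J$, consider the sequence of block statistics
$$\zeta_1,\dots,\zeta_{e-1},\ z,\ G_{e+1},\dots,G_{b+K-1}.$$
Here the past is held fixed, and the $G_r\sim\mathcal N(0,m_rV_e+\tau^2\mathrm{Id})$ are independent. Let $f_e(z)$ be the probability that, for some $j\in\mathbf I$ and $k\le K$, coordinate $j$ of the sum of the first $b+k-1$ terms exceeds $c_{\mathbf I,\min(e,b)}w_{j,k}$.

The function $f_e$ is determined by $\mathcal F_{t_{e-1}}$. It is increasing, takes values in $[0,1]$, and depends only on the coordinates of $z$ in $\mathbf I$. Put $\Pi_0=\alpha-\delta$ and $\Pi_e=f_e(\zeta_e)$. Then $\Pi_{b+K-1}$ is the indicator of $\mathcal E$, and
$$\int f_e\,d\mathcal N(0,\Omega_e)=\Pi_{e-1}. \tag{4}$$
Indeed, (4) is equation (2) when $e=1$ and equation (3) when $2\le e\le b$. When $e>b$, neither the matrix nor the constant changes, and (4) follows from Fubini's theorem.

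**Domination.** Setting the unobserved coordinates to $-\infty$ can only decrease $f_e$. Apply Lemma 1 to the resulting function of the observed coordinates. Together with (4), it gives
$$\mathbb E[\Pi_e\mid\mathcal F_{t_{e-1}}]\le\Pi_{e-1}+m_e\big(e^{-\lambda^2/2}+\eta/R\big).$$
Since $\sum_em_e\le n$ and $ne^{-\lambda^2/2}\le\delta$, summing over the blocks yields $\mathbb P(\mathcal E)\le\alpha+n\eta/R$. ∎

## C Proof of Lemma 1

### C.1 A one-dimensional inequality

The law $\mathcal N(a,1-a^2)$ and the signed density $(1+az)\varphi(z)$ agree to second order in $a$. The next lemma absorbs the remainder into a small displacement.

**Lemma 2.** *Let $\lambda\ge3$, $0<a\le1/(4\lambda)$ and $s=\sqrt{1-a^2}$. Let $F,F^-:\mathbb R\to[0,1]$ be Borel functions such that $F^-(z')\le F(z)$ whenever $|z'-z|\le2\lambda^2a^3$. Then*
$$\int F^-(a+su)\varphi(u)\,du\le\int F(z)(1+az)\varphi(z)\,dz+e^{-\lambda^2/2}.$$

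*Proof.* Fix $|z|\le\lambda$ and, for small $t\ge0$, put $u_t(z)=\Phi^{-1}(\Phi(z)-t\varphi(z))$. With dots denoting derivatives in $t$,
$$\dot u=-\frac{\varphi(z)}{\varphi(u)},\qquad \ddot u=u\dot u^2,\qquad \dddot u=(1+2u^2)\dot u^3,\qquad -\frac1{\dot u_t}=1+\int_0^tu_r\,dr .$$

As long as $t\le a$ and $|u-z|\le1$, we have $|u|\le4\lambda/3$. The last identity then gives $|\dot u|\le3/2$, and hence $|u-z|\le3a/2\le1/8$. By continuity, $u_t$ is defined on all of $[0,a]$ and satisfies these bounds there. In particular, $1+2u^2\le3\lambda^2$. Taylor's formula gives
$$u_a(z)=z-a+\tfrac12a^2z+\varepsilon,\qquad |\varepsilon|\le\tfrac{27}{16}\lambda^2a^3 .$$

We have $0\le1-s\le a^2$. Moreover, $s^2(1+a^2/2)^2=1-\frac34a^4-\frac14a^6$, so $|s(1+a^2/2)-1|\le a^4$. Consequently,
$$|a+su_a(z)-z|\le a^3+\lambda a^4+\tfrac{27}{16}\lambda^2a^3\le2\lambda^2a^3 .$$
Thus $F^-(a+su_a(z))\le F(z)$ for $|z|\le\lambda$.

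On this interval, $\varphi(u_a(z))\,\partial_zu_a(z)=(1+az)\varphi(z)>0$. The image of $[-\lambda,\lambda]$ under $u_a$ therefore has Gaussian measure $1-2\Phi(-\lambda)$. Changing variables gives
$$\int F^-(a+su)\varphi(u)\,du\le2\Phi(-\lambda)+\int_{-\lambda}^{\lambda}F(z)(1+az)\varphi(z)\,dz .$$
Finally, the integral of $F(z)(1+az)\varphi(z)$ over $|z|>\lambda$ is at least $-a\varphi(\lambda)$, and
$$2\Phi(-\lambda)+a\varphi(\lambda)\le(2/\lambda+a)\varphi(\lambda)\le e^{-\lambda^2/2}. \qquad ∎$$

### C.2 One update of the block statistic

Condition on $\mathcal G_0$. For positive definite $Q$, let $h(y,Q)=\mathbb Ef(y+G)$ with $G\sim\mathcal N(0,Q)$. Differentiating the Gaussian density in $y$ gives
$$\nabla h(y,Q)=\mathbb E[f(y+G)Q^{-1}G].$$
This gradient is nonnegative, and its coordinates outside $\mathbf I$ vanish. If $Q\succeq\tau^2\mathrm{Id}$, then
$$\langle\mathbf 1,\nabla h(y,Q)\rangle\le(\mathbf 1^\top Q^{-1}\mathbf 1)^{1/2}\le\sqrt J/\tau\le1/R . \tag{5}$$

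We claim that for such $Q$, every $x\in[-R,R]^{\mathbf O}$, and $a=(x^\top Q^{-1}x)^{1/2}$,
$$h\big(y+x-2\lambda^2a^2|x|,\ Q-xx^\top\big)\le h(y,Q)+\langle x,\nabla h(y,Q)\rangle+e^{-\lambda^2/2}. \tag{6}$$
This is clear if $x=0$. Otherwise, write
$$G=G^\perp+U\,x/a,\qquad U=x^\top Q^{-1}G/a .$$
The variable $U$ is standard normal and independent of $G^\perp$, whose covariance is $Q-xx^\top/a^2$. Hence $G^\perp+(a+\sqrt{1-a^2}\,U)x/a$ has law $\mathcal N(x,Q-xx^\top)$.

Given $G^\perp$, define
$$F(z)=f(y+G^\perp+zx/a),\qquad F^-(z)=f\big(y+G^\perp+zx/a-2\lambda^2a^2|x|\big).$$
If $|z'-z|\le2\lambda^2a^3$, then $(z'-z)x/a\le2\lambda^2a^2|x|$ coordinatewise, so $F^-(z')\le F(z)$. Apply Lemma 2 and average over $G^\perp$. Since $\mathbb E[aUf(y+G)]=\langle x,\nabla h(y,Q)\rangle$, this proves (6).

### C.3 Summing the updates

Let $(y_i,Q_i)$ be the state of Algorithm 1 after round $i$. Both $(y_{i-1},Q_{i-1})$ and the decision to skip round $i$ are $\mathcal G_{i-1}$-measurable. The gradient is nonnegative and supported on $\mathbf I$, so (5) and (6) give
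$$\mathbb E[h(y_i,Q_i)\mid\mathcal G_{i-1}]\le h(y_{i-1},Q_{i-1})+\eta/R+e^{-\lambda^2/2}.$$
This also holds for a skipped round. Summing over $i$, and using $\mathbb E[f(\zeta)\mid\mathcal G_0]=\mathbb E[h(y_m,Q_m)\mid\mathcal G_0]$, proves Lemma 1. ∎

## D Asymptotic results

### D.1 Proof of Theorem 2

Throughout, $N$ is large, and constants depend only on the objects fixed in the theorem. We write $\widetilde O(\varepsilon)$ for a quantity bounded by $\varepsilon$ times a fixed power of $\log N$. An event is *likely* if its complement has probability $\widetilde O(1/N)$. There are $O(\log N)$ blocks, so we may intersect likely events over all blocks.

We treat the doubling design first. Let $s_e=t_{\min(e,b)-1}$ be the number of rounds used to compute $V_e$. Then
$$\sqrt N\le s_e\le m_e\le2s_e\log^2N,\qquad s_b\ge N/(2\log^2N). \tag{7}$$

**Step 1: no round is skipped and the corrections are small.** Put $\overline D_i=D_i-\Delta/\sqrt N$. Both $D_i$ and $\overline D_i$ lie in $\mathcal S$. Call a set of $m$ rounds *typical* if all coordinates of $D_i$ and $\overline D_i$ in these rounds lie in $[-R,R]$ and
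$$\Big\|\sum\overline D_i\Big\|+\Big\|\sum(\overline D_i\overline D_i^\top-\Sigma)\Big\|\le M_0\sqrt{m\log N}.$$

For a large constant $M_0$, any fixed set with $\sqrt N\le m\le n$ is typical with probability $1-O(N^{-2})$. Indeed, the exponential moment shows that the probability of any clipping, and its effect on first and second moments, are smaller than every power of $1/N$. Bernstein's inequality applies to the clipped variables and their products, which have bounded variances and are at most $\log^4N$ in absolute value.

On a typical set, $x_i=D_i$, and expanding the products gives
$$\Big\|\sum x_ix_i^\top-\sum\overline D_i\overline D_i^\top\Big\|=O(\sqrt{\log N}). \tag{8}$$
Let $\mathcal A_e\in\mathcal F_{t_{e-1}}$ be the event that the first $s_e$ rounds are typical. Since $\Sigma$ is positive definite on $\mathcal S$, on $\mathcal A_e$ the matrix $V_e$ has range $\mathcal S$ and
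$$V_e\succeq\Big(1+\frac{\log N}{2\sqrt{s_e}}\Big)\Sigma,\qquad \|V_e-\Sigma\|=\widetilde O(s_e^{-1/2}). \tag{9}$$

Suppose that block $e$ is typical as well. As $m_e\ge s_e$, both matrix sums in (8) are at most $m_eV_e$ in the semidefinite order. This remains true after restriction to any set of observed pairs. Thus $Q\succeq\tau^2\mathrm{Id}$ throughout Algorithm 1, and no round is skipped.

Each update multiplies $\det Q$ by $1-a_i^2$. The usual determinant argument gives
$$\sum_ia_i^2\le-\sum_i\log(1-a_i^2)\le J\log\big(1+m_e\|V_e\|/\tau^2\big)=O(\log N).$$
The total correction $2\lambda^2\sum_i a_i^2|x_i|$ is therefore $\widetilde O(1)$. On the observed coordinates,
$$\zeta_e=\sum x_i+\Big(\Omega_e-\sum x_ix_i^\top\Big)^{1/2}g+\widetilde O(1). \tag{10}$$
The same formula holds if the inputs $x_i$ are replaced by $\pm\psi(\overline D_i)$.

It is likely that all Gaussian draws have norm $O(\sqrt{\log N})$. For $e<b$, the matrix under the square root in (10) has norm $\widetilde O(\sqrt{t_e})$ and acts as $\tau^2\mathrm{Id}$ on $\mathcal S^\perp$. Summing over the doubling blocks shows that, on a likely event,
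$$\|Y_e\|=O(\sqrt{t_e\log N}),\qquad \operatorname{dist}(Y_e,\mathcal S)=\widetilde O(1)\qquad(e<b). \tag{11}$$

**Step 2: convergence of the boundaries.** Fix a nonempty $\mathbf I\subseteq\mathbf C_0$, and let $B$ be a standard Brownian motion in $\mathbb R^J$. For $y\in\mathcal S$, $|u|<1$ and $V\succeq0$ with range $\mathcal S$, define
$$q(c,y,u,V)=\mathbb P\big(\exists j\in\mathbf I,\ k\le K:\ y_j+(V^{1/2}B_{k-u})_j>cw_{j,k}\big).$$
Write $c^*=c^*_{\mathbf I}$. Then $q(c^*,0,0,\Sigma)=\alpha$, and $c^*>0$ because $\alpha<1/2$.

For $c>0$, the number $1-q$ is the integral of a nondegenerate Gaussian density on $\mathcal S^K$ over $c\mathcal K$, where $\mathcal K$ is a fixed polyhedron. Rescaling the domain to $\mathcal K$ and differentiating under the integral shows that $q$ is smooth in all its arguments.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $c\mapsto1-q(c,0,0,\Sigma)$ is log-concave. A zero derivative at $c^*$ would make $c^*$ a global maximum. This is impossible, since the function equals $1-\alpha$ there and tends to $1$. Hence there is a convex product neighborhood $\mathcal U$ of $(c^*,0,0,\Sigma)$ on which the first two derivatives of $q$ are bounded and $\partial_cq$ is at most a negative constant.

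Work on the likely event of Step 1. For $e\le b$, put
$$\gamma_e=\frac{c_{\mathbf I,e}}{\sqrt N},\qquad y_e=\frac{\operatorname{proj}_{\mathcal S}Y_{e-1}}{\sqrt N},\qquad u_e=\frac{t_{e-1}}N .$$
By (11), $\|y_e\|+u_e=O(\sqrt{t_{e-1}\log N/N})$, which tends to zero uniformly in $e$.

In the definition of $p_{\mathbf I,e}$, discard the component of $Y_{e-1}$ outside $\mathcal S$ and the noise of covariance $\tau^2\mathrm{Id}$ in each block. Outside an event of probability $\widetilde O(1/N)$, this moves each sum by $\widetilde O(1)$. Each remaining sum has density $O(N^{-1/2})$, so the crossing probability changes by $\widetilde O(N^{-1/2})$, uniformly in $c$. Equations (2) and (3) become
$$q(\gamma_1,0,u_1,V_1)=\alpha+\widetilde O(N^{-1/2}), \tag{12}$$
$$q(\gamma_e,y_e,u_e,V_e)=q(\gamma_{e-1},y_e,u_e,V_{e-1})+\widetilde O(N^{-1/2}). \tag{13}$$

The function $q$ is monotone in $c$ everywhere, and its slope is bounded away from zero on $\mathcal U$. Thus (9) and (12) give $|\gamma_1-c^*|=\widetilde O(N^{-1/4})$. Similarly, as long as $\gamma_{e-1}$ lies in a small fixed interval around $c^*$, equations (9) and (13) give
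$$|\gamma_e-\gamma_{e-1}|+\|V_e-V_{e-1}\|=\widetilde O(t_{e-1}^{-1/2}). \tag{14}$$
These bounds sum to $\widetilde O(N^{-1/4})$. By induction, all $\gamma_e$ stay in that interval, and (14) holds for $2\le e\le b$.

We now improve this estimate. Although early changes in $V_e$ are large, they occur when $(y_e,u_e)$ is very small. Precisely, the function
$$\Psi_e(c,V)=q(c,0,0,V)-q(c,y_e,u_e,V)$$
has gradient $O(\|y_e\|+u_e)$ near $(c^*,\Sigma)$. By (14),
$$\Psi_e(\gamma_e,V_e)-\Psi_e(\gamma_{e-1},V_{e-1})=\widetilde O\big(\sqrt{t_{e-1}/N}\cdot t_{e-1}^{-1/2}\big)=\widetilde O(N^{-1/2}).$$
Combining this with (13) yields
$$q(\gamma_e,0,0,V_e)-q(\gamma_{e-1},0,0,V_{e-1})=\widetilde O(N^{-1/2}).$$

Sum over $e$, and use (12) and $u_1=O(N^{-1/2})$. We obtain $q(\gamma_b,0,0,V_b)=\alpha+\widetilde O(N^{-1/2})$. By (7) and (9), $\|V_b-\Sigma\|=\widetilde O(N^{-1/2})$, so $\gamma_b=c^*+\widetilde O(N^{-1/2})$. Since $c^*_{\mathbf I}$ increases with $\mathbf I$, it is likely that
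$$c_{\mathbf C}/\sqrt N=c^*_{\mathbf C}+\widetilde O(N^{-1/2})\quad\text{for every nonempty }\mathbf C\subseteq\mathbf C_0. \tag{15}$$

**Step 3: convergence of the statistics.** Fix one possible outcome. It determines the sets $\mathbf O_1,\dots,\mathbf O_K$. For either test, its probability is unchanged if these sets are prescribed in advance. We therefore treat them as deterministic and retain only observed coordinates.

Let $\zeta_e^*\sim\mathcal N(m_e\Delta/\sqrt N,m_e\Sigma)$ be independent of each other and of the experiment. We claim that there is a deterministic $\rho=\widetilde O(1)$ such that, on $\mathcal A_e$, every increasing $[0,1]$-valued function $f$ satisfies
$$\mathbb Ef(\zeta_e^*-\rho\mathbf 1)-O(1/N)\le\mathbb E[f(\zeta_e)\mid\mathcal F_{t_{e-1}}]\le\mathbb Ef(\zeta_e^*+\rho\mathbf 1)+O(1/N). \tag{16}$$

To prove this, condition on $\mathcal F_{t_{e-1}}$. Let $\zeta^\pm$ be the outputs of Algorithm 1 with inputs $\pm\psi(\overline D_i)$, matrix $\Omega_e$, and draws $\pm g$, where $g$ is the draw used for $\zeta_e$. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Hence (8) and (10) show that, with conditional probability $1-O(1/N)$,
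$$\zeta_e-m_e\Delta/\sqrt N=\zeta^++\widetilde O(1)=-\zeta^-+\widetilde O(1).$$

Lemma 1 applies to all coordinates of $\zeta^\pm$, with $\eta=O(N^{-2})$. For a suitable $\rho_0=\widetilde O(1)$, apply it to $\zeta^+$ and $\zeta^-$ with the respective increasing functions
$$z\mapsto f(m_e\Delta/\sqrt N+z+\rho_0\mathbf 1),\qquad z\mapsto1-f(m_e\Delta/\sqrt N-z-\rho_0\mathbf 1).$$
By symmetry of the Gaussian law, this proves (16) with covariance $\Omega_e$ in place of $m_e\Sigma$.

Now represent $\mathcal N(0,\Omega_e)$ as $\sqrt{m_e}V_e^{1/2}g+\tau g'$, with independent standard Gaussian vectors $g,g'\in\mathbb R^J$. The matrix square root is Lipschitz near $\Sigma$ on $\mathcal S$. By (9), with probability $1-O(1/N)$ this vector differs from $\sqrt{m_e}\Sigma^{1/2}g$ by
$$\widetilde O\big(1+\sqrt{m_e/s_e}\big). \tag{17}$$
This is $\widetilde O(1)$ by (7), and (16) follows.

Let $\mathcal O$ be an upper orthant, meaning a set defined by strict lower bounds on some of the coordinates $(j,k)$. The indicator of $\{Z/\sqrt N\in\mathcal O\}$ is increasing in every block statistic. Use (16) to replace the blocks one at a time, from last to first. The total shift after division by $\sqrt N$ is $\widetilde O(N^{-1/2})$. Removing it changes the Gaussian orthant probability by the same order, because each coordinate has a bounded density.

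The resulting normalized walk differs from $Z^*$ only in its first step, which has law $\mathcal N((1-u_1)\Delta,(1-u_1)\Sigma)$. Both first-step laws are nondegenerate on $\mathcal S$, so their total variation distance is $O(u_1)$. Therefore
$$\sup_{\mathcal O}\big|\mathbb P(Z/\sqrt N\in\mathcal O)-\mathbb P(Z^*\in\mathcal O)\big|=\widetilde O(N^{-1/2}). \tag{18}$$

**Step 4: convergence of the outcome.** By (18), the probability that some $Z_{j,k}/\sqrt N$ lies within $\widetilde O(N^{-1/2})$ of some $c^*_{\mathbf C}w_{j,k}$ is $\widetilde O(N^{-1/2})$. By (15), we may therefore replace every $c_{\mathbf C}$ by $\sqrt Nc^*_{\mathbf C}$ at this cost.

The indicator of the fixed outcome is now a fixed Boolean function of the finitely many events $\{Z_{j,k}/\sqrt N>c^*_{\mathbf C}w_{j,k}\}$. It is thus a fixed linear combination of indicators of upper orthants. Apply (18) and sum over the finitely many outcomes. This proves the theorem for the doubling design.

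**The single-pilot design.** Here $s_e=\lceil N^{2/3}\rceil\le m_e\le N$, and (8) to (10) hold as before. In Step 2, only (12) is needed. Since $u_1+\|V_1-\Sigma\|=\widetilde O(N^{-1/3})$, it gives (15) with error $\widetilde O(N^{-1/3})$. The shift (17) is now $\widetilde O(N^{1/6})$, so (18) also holds with error $\widetilde O(N^{-1/3})$. Step 4 is unchanged. ∎

### D.2 Proof of Theorem 3

Let $\mathbb P$ be the law in the statement, and put $T=N^{-1/2}\sum_{i\le N}\xi_i$. Define $\mathbb P_0$ by multiplying the density of each $\xi_i$ by a constant times $e^{-s\xi_i/\sqrt N}$. Choose $s$ so that the tilted mean is $-z/\sqrt N$. For large $N$, the differences under $\mathbb P_0$ are centered and bounded by $R$, so $H_{(1,2)}$ holds.

The cumulant generating function of $\xi$ is $t^2/2+\kappa t^3/6+O(t^4)$. Hence
$$s=z+\frac{\kappa z^2}{2\sqrt N}+O(1/N),\qquad \frac{d\mathbb P_0}{d\mathbb P}=\exp\Big(-sT-\frac{s^2}2+\frac{\kappa s^3}{6\sqrt N}+O(1/N)\Big),$$
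where the remainders are deterministic.

For standardized non-lattice summands with a finite third moment, the Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 1) states that, uniformly in $t$,
$$\mathbb P(T\le t)=\Phi(t)+\frac{\kappa}{6\sqrt N}(1-t^2)\varphi(t)+o(N^{-1/2}).$$
Fix $v\in\mathbb R$. The function equal to $e^{-st}$ for $t>v/\sqrt N$, and to zero otherwise, has total variation bounded uniformly in $N$. We may therefore integrate it against this expansion with error $o(N^{-1/2})$. Integration by parts gives
$$e^{-s^2/2}\int_0^\infty e^{-st}(t^3-3t)\varphi(t)\,dt=(s^2-1)\varphi(s)-s^3\Phi(-s).$$
Collecting terms, we obtain
$$\mathbb P_0(T>v/\sqrt N)=\alpha-\frac{\varphi(z)}{\sqrt N}\Big(v+\frac\kappa6+\frac{\kappa z^2}3\Big)+o(N^{-1/2}),$$
$$\mathbb P(T>v/\sqrt N)=\frac12-\frac{v+\kappa/6}{\sqrt{2\pi N}}+o(N^{-1/2}).$$

If $v+\kappa/6<|\kappa|z^2/3$, the likelihood ratio test $\{T>v/\sqrt N\}$ has size greater than $\alpha$ for large $N$. By the Neyman–Pearson lemma, its power is at least that of every level-$\alpha$ test. Letting $v+\kappa/6$ increase to $|\kappa|z^2/3$ proves the theorem. ∎

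## E Proof of Proposition 1

In both parts, all hypotheses of equality are true, so every rejection is an error.

**Part 1.** Consider the event that, in the first batch, all scores of agent 1 equal some $v\in\{0,1\}$ and all scores of some other agent equal $1-v$. Its probability is the lower bound in the statement. On this event, $\overline T(\mathrm{id})=N$.

Suppose that $\sigma$ neither preserves nor swaps the two halves of $\{1,\dots,2N\}$. Then each permuted half contains a score of agent 1. These two scores cancel in every comparison, so $\overline T(\sigma)\le N-1$.

The proportion of permutations with $\overline T(\sigma)\ge N$ is therefore $2/\binom{2N}N$. Since $q_1$ is a positive integer multiple of this number, AdaStop rejects. Letting $L\to\infty$ and then $p\to0$ shows that the supremum of the FWE is $1$.

**Part 2.** Here $q_1=1/3$, and there are three ways to split four positions into two unordered halves. Let $S_l$ and $d_l$ be the sum and difference of the two scores of agent $l$. The three splits give the statistics
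$$\max_{l<l'}|S_l-S_{l'}|,\qquad\max_{l<l'}|d_l+d_{l'}|,\qquad\max_{l<l'}|d_l-d_{l'}|,$$
the first being the observed one. Thus AdaStop rejects whenever the range of the $S_l$ exceeds $|d_l|+|d_{l'}|$ for all $l<l'$.

The assignment of the six ranks to three unordered pairs is uniform over 15 matchings and is independent of the order statistics. The five successive spacings $g_1,\dots,g_5$ are, up to a common positive factor, independent standard exponential variables. Comparing the sum of the last pair with the sum of the first gives the following sufficient conditions for rejection.

| Matching of ranks | Sufficient condition | Probability |
|---|---|---|
| $(12)(34)(56)$ | none needed | $1$ |
| $(12)(35)(46)$ | $g_1+2g_2+g_3>g_4$ | $1-\frac12\cdot\frac13\cdot\frac12=\frac{11}{12}$ |
| $(12)(45)(36)$ | $g_1+2g_2>g_4$ | $1-\frac12\cdot\frac13=\frac56$ |
| $(13)(25)(46)$ | $g_3+g_5>g_2$ and $g_1+g_3>g_4$ | $\mathbb E(1-e^{-g_3}/2)^2=\frac7{12}$ |

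Reversing the ranks in the second and third rows gives two further matchings with the same respective probabilities. Hence
$$\mathrm{FWE}\ge\frac1{15}\Big(1+2\cdot\frac{11}{12}+2\cdot\frac56+\frac7{12}\Big)=\frac{61}{180}. \qquad ∎$$
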